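# Rational Groupthink Can Survive the Exchange of Exact Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents in a commonly known, connected, undirected network receive conditionally independent signals about a binary state in every period. They tell their neighbors their exact posterior beliefs. We measure learning by the exponential rate at which the probability of a mistake vanishes, and show that almost all the benefit of a large group can be lost. For every $n\ge3$ and $\epsilon>0$, we construct a network of $5n+8$ agents and finite signal distributions under which $2n$ agents are almost equally well informed. Pooling the signals would make learning about $2n$ times as fast as it is for one of them alone. Exchanging beliefs makes it at most $4+\epsilon$ times as fast. The distributions depend on $n$ and $\epsilon$, and are necessarily nongeneric. If log odds are rounded, however finely, the same failure occurs on an open set of distributions that depends on the precision. A lower bound for all connected networks shows that, as $n$ grows, the constant four is within a factor of two of the worst case.

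JEL: D83, D85

Keywords: Bayesian learning, belief exchange, speed of learning, rational groupthink, social quilts.

## 1 Introduction

People who consult each other seldom pass on all their evidence. They say what they currently believe, and leave the listener to work out how much of it is news. When the listeners are rational and the conversation runs in both directions, one expects little to be lost. A posterior belief summarizes what the speaker knows about the state, and any confusion about sources can be cleared up later.

Consider a profession whose members test the same treatment year after year. Nearly all of them keep finding that it fails. Each tells her colleagues exactly how likely she thinks it is to work, and each understands who talks to whom. Can they go on endorsing the treatment? Can this happen often enough that the whole profession is no more reliable than a handful of its members who share their data? We show that both answers can be yes.

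Our starting point is Li and Tan (2016), later published in revised form as Li and Tan (2020). Their agents report posterior beliefs to neighbors, and the 2016 paper contains two positive results that bear on our question. In a *social quilt*, a tree-like union of cliques, agents correctly incorporate every signal as soon as it can reach them, even when signals keep arriving. In any commonly known network, agents reach the pooled posterior when normal signals arrive only once. This leaves open the case of a general network with continuing signals. There, an agent has a single report with which to convey her new evidence and to clear up old confusion.

We show that the first task can obstruct the second. Proposition 1 gives networks with arbitrarily many well-informed agents, and signal distributions for them, such that the exchange of exact beliefs is at most about four times as fast as learning alone. The agents are fully Bayesian, truthful, and have perfect recall. The network and the signal distributions are commonly known. Signals are independent across agents and i.i.d. over time, given the state. With the same signals, any social quilt attains the speed of pooled information.

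With finitely many signals, an infinitely precise report generically identifies the signals behind it. Any example of this kind must therefore be nongeneric. Proposition 2 shows that this protection depends on infinite precision. For each rounding precision $\delta\in(0,1]$ in log odds, the same failure occurs on an open set of signal distributions. Proposition 3 gives a lower bound for every connected network, which places the worst-case constant between two and four.

The construction has limits. The signal distributions differ across agents, are very informative, and depend on the size of the network. The results concern the probability of a mistake, which is governed by rare histories. We make no claim about typical histories.

The closest work concerns learning from actions. Harel, Mossel, Strack and Tamuz (2021) introduced *rational groupthink*. With normal signals, any number of agents who observe each other's binary actions learn more slowly than four who share their signals. Huang, Strack and Tamuz (2024) bound the speed in all strongly connected networks with finitely many actions and bounded signals. Brandl (2025) extends the bound to the slowest learner under arbitrary strategies, and Rospuskova (2026) shows that, with symmetric signals, observing actions still improves on learning alone. In these models the action is the only means of communication, and it conceals the agent's belief. Their upper bounds hold for a fixed signal distribution, whereas ours is a worst case over distributions. Our contribution is that the barrier can arise even when beliefs are fully disclosed.

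A second literature studies the exchange of beliefs, beginning with Geanakoplos and Polemarchakis (1982). When conditionally independent signals arrive once, repeated exchange on a connected network leads to the pooled posterior; see Mossel and Tamuz (2017). Losses with rich reports have been found when observations are noisy (Vives 1993), when each agent acts once and information flows one way (Dasaratha and He 2019), and when the state changes (Dasaratha, Golub and Hak 2023). None of these features is present here.

The proof borrows three ideas. Offsetting signals that alternate between periods appear in Example 2 of Li and Tan (2016), where an agent wrongly infers them. Here they actually occur. Hązła, Jadbabaie, Mossel and Rahimian (2019) use observed histories to impose logical constraints on hidden signals, in order to prove computational hardness. Random pads that give each party only a share of a secret are standard in cryptography, as in Chaum (1988).

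Section 2 presents the model. Section 3 gives the main result and its construction, and Section 4 treats rounded reports. Section 5 gives the lower bound and concludes. Proofs are in the Appendix.

## 2 Learning from reported beliefs

### 2.1 Model setup

There are $L$ agents in a connected, undirected network. Let $d(ij)$ be the distance between $i$ and $j$, and let $D$ be the diameter. The state $\theta\in\{+1,-1\}$ takes each value with probability one half. We write $\Pr_\theta$ and $\mathrm E_\theta$ for probability and expectation given $\theta$.

In each period $t=1,2,\dots$, agent $i$ receives a signal $x^i_t$ from a finite set, with distribution $\phi^i_\theta$. Each of her signals has positive probability in both states. Given the state, signals are independent across agents and periods. We identify a signal with its log likelihood ratio, so that

$$\phi^i_\theta(x)=m^i(x)\,e^{\theta x/2}$$

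for a positive *weight* $m^i(x)$. The network and the distributions are common knowledge.

In period $t$, agent $i$ knows $x^i_1,\dots,x^i_t$ and her neighbors' reports from earlier periods. Let $\ell^i_t$ be her Bayesian posterior log odds of $\theta=+1$. With *exact reports*, she announces $\ell^i_t$. With *$\delta$-rounded reports*, she announces the nearest multiple of $\delta$, rounding ties up. We set $\delta=0$ for exact reports.

The probability that her best guess of the state is wrong is

$$\mathrm{err}^i_t=\mathrm E\Big[\frac1{1+e^{|\ell^i_t|}}\Big].$$

As in the literature on learning from actions, the *speed of learning* is

$$r=\liminf_{t\to\infty}-\frac1t\log\mathrm{err}^i_t .$$

This does not depend on $i$. An agent can guess according to the sign of neighbor $j$'s last report, so $\mathrm{err}^i_{t+1}\le e^{\delta/2}\,\mathrm{err}^j_t$.

For the benchmarks, let $\psi_i(\lambda)=-\log\sum_x\phi^i_+(x)^\lambda\phi^i_-(x)^{1-\lambda}$. By Chernoff (1952), the speed of agent $i$ alone and the speed of an observer of all signals are

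$$r_i^{\rm aut}=\max_{0\le\lambda\le1}\psi_i(\lambda),\qquad r^{\rm pool}=\max_{0\le\lambda\le1}\sum_i\psi_i(\lambda).$$

Let $\beta_i=\psi_i(1/2)$, the Bhattacharyya distance. Then $\beta_i\le r_i^{\rm aut}$, with equality for symmetric signals, and $r^{\rm pool}\ge\sum_i\beta_i$.

### 2.2 Remarks and an example

**Social quilts.** Following Li and Tan, call learning *strongly Bayesian* if $\ell^i_t$ is always the sum of all $x^j_\tau$ with $\tau\le t-d(ij)$. This implies $r=r^{\rm pool}$. Their Proposition 4 shows that, in a social quilt, agents can compute these sums from their own signals and their neighbors' reports. An agent's information is a function of the signals in her sum, so by induction the sum is also her Bayesian posterior log odds. Thus exact reports attain $r^{\rm pool}$ in every social quilt.

**Generic signals.** Suppose that different profiles of signals, one for each agent, have different sums. Then exact reports are strongly Bayesian in every network. Indeed, by induction, the change in a report contains at most one new signal from each agent, and listeners can recover all of them.

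The next example isolates the effect of a missing link.

**Example 1.** *Agents $i$ and $i'$ are not linked. Their only neighbor is an agent $j$ with uninformative signals. Reports are exact.*

In period $t\ge2$, agent $j$ knows both agents' signals through period $t-1$. Agent $i$ knows her own through $t$, but those of $i'$ only through $t-2$. Hence

$$\ell^i_t-\ell^j_t=x^i_t-x^{i'}_{t-1}.$$

If $i$ and $i'$ keep receiving the same signal, however strong, they report just what $j$ reports. No harm is done, because $j$ learned the common signal from their first reports. Our construction starts such a run without revealing its direction. $\diamond$

## 3 When exact beliefs are not enough

**Proposition 1.** *For every $n\ge3$ there is a network of $5n+8$ agents, $2n$ of whom are called experts, with the following property. For every $\epsilon>0$ there are signal distributions and a number $\beta>0$ such that, with exact reports:*

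1. *every expert has $\beta\le\beta_i\le r_i^{\rm aut}\le(1+\epsilon)\beta$, and every other agent has $r_i^{\rm aut}\le\epsilon\beta$;*
2. *$r^{\rm pool}\ge2n\beta$;*
3. *$r\le(4+\epsilon)\beta$.*

So the network attains a fraction $O(1/L)$ of the pooled speed. Trees and complete networks are social quilts. Therefore either deleting links down to a spanning tree, or adding all the missing links, raises the speed by a factor of order $L$.

The experts form $n$ unlinked pairs. In the histories that matter, $n-1$ pairs receive strong correct signals in every period after the first, and one pair receives strong incorrect signals. This requires only two incorrect strong signals per period, whatever $n$ is. The experts understand that exactly one pair is the exception, but none can tell whether it is her own. We now arrange that their reports never resolve this doubt.

### 3.1 The network

There are $n+2$ *pairs*, labeled $1,\dots,n,P,Q$. Each consists of two *speakers*, who are each other's *partners*. The speakers of pairs $1,\dots,n$ are the experts. Two speakers are linked unless they are partners. The remaining agents are linked only to speakers:

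- Each pair has an *aide*, linked to its two speakers.
- There are $2n+1$ *channels*: $PQ$, and $Pj$ and $Qj$ for $j=1,\dots,n$. Each has a *courier*, linked to the four speakers of the two pairs it joins.
- One *monitor* is linked to all speakers. Her only signal is $0$.

A speaker's *helpers* are the aide and couriers linked to her. We write $k\sim a$ if channel $k$ is incident to pair $a$.

### 3.2 Hidden configurations

A *configuration* $h$ consists of an index $j^*\in\{1,\dots,n\}$, four signs $\sigma_1,\sigma_2,\rho,\xi$, and pads $p_1,\dots,p_n\in\{\pm1\}^2$. Let $\sigma=\sigma_1\sigma_2$. Multiplying coordinatewise, define

$$u_j=\begin{cases}p_j\cdot(\sigma_1,1)&j\ne j^*,\\ p_j\cdot(-\sigma_1,\xi)&j=j^*,\end{cases}\qquad w_j=p_j\cdot(\sigma_2,\rho).$$

Channel $PQ$ carries the value $(p_1,\dots,p_n)$, channel $Pj$ carries $u_j$, and channel $Qj$ carries $w_j$. The *view* $v_a(h)$ of pair $a$ is the list of values on its channels. A list is *admissible* for $a$ if it equals $v_a(h)$ for some $h$.

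Since $n\ge3$, the view of $P$ is equivalent to $(p,j^*,\sigma_1,\xi)$. The view of $Q$ is equivalent to $(p,\sigma_2,\rho)$. Hence an assignment of values to all channels that is admissible for every pair comes from a unique configuration. Pair $j$ can compute

$$(A_j,B_j)=u_j\cdot w_j=\begin{cases}(\sigma,\rho)&j\ne j^*,\\(-\sigma,\xi\rho)&j=j^*.\end{cases}$$

Set $A_P=A_Q=0$. The sign $A_j$ will be the direction of pair $j$'s evidence, and $\sum_aA_a=(n-2)\sigma$.

Define $\gamma>1$ by $\cosh\gamma=n-1$, and define functions of the views by

$$b_j=\gamma B_j,\qquad b_P=0,\qquad b_Q=2\gamma\rho .$$

**Lemma 1.** *For a real number $T$, let $W_\theta(h)=\exp\big(\tfrac\theta2(T\sigma+2\gamma\rho)\big)$. For every $T$, every pair $a$ and every admissible view $v$,*

$$\sum_{h:\,v_a(h)=v}W_+(h)=e^{b_a(v)}\sum_{h:\,v_a(h)=v}W_-(h).$$

*Moreover, $\sum_hW_+(h)=\sum_hW_-(h)$.*

Here $T$ is the amount of evidence that has accumulated in the direction $\sigma$. The lemma says that a pair's view shifts its log odds by an amount that does not depend on $T$. The signs $\rho$ and $\xi$ are included to make this independence exact, so that finitely many signals can offset the shift forever.

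### 3.3 The signals

Choose positive parameters in the following order, each at least 100 times the preceding one:

1. the number $\gamma$;
2. a *code* $\zeta_k(u)$ for every channel $k$ and every value $u$ it can carry;
3. a number $o_k$ for every channel;
4. a number $y$, which will be taken large;
5. a number $F_i$ for every agent except the monitor.

We use the following *separation property*. An integer combination of the parameters, with coefficients at most 20 in absolute value and not all zero, has absolute value at least $\gamma$. It has absolute value at least $50\gamma$ if it involves a parameter other than $\gamma$. This holds because the lower terms total less than half of the largest parameter present.

For a view $v=(v_k)_{k\sim a}$, let $z_a(v)=\sum_{k\sim a}\zeta_k(v_k)$. Let $\kappa_Q=2\gamma\rho$, and let $\kappa_a=0$ for $a\ne Q$. Suppressing the pair and its view, define

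$$f_t=\begin{cases}\kappa+z&t\text{ even},\\ b-\kappa-z&t\text{ odd},\end{cases}\qquad\text{so that}\qquad f_{t-1}+f_t=b. \tag{1}$$

A helper's signal takes one period to reach a speaker. We therefore let *round $t$* consist of the speakers' signals in period $t$ and the helpers' signals in period $t-1$. A configuration *prescribes* the following signals.

| | Round 1 | Round 2 | Round $t\ge3$ |
|---|---|---|---|
| Speaker $i$ | $F_i$ | $yA+f_2$ | $yA+f_t$ |
| Aide | none | $-(yA+f_2+2z)$ | $-2f_t$ |
| Courier of channel $k$ | none | $2\zeta_k(v_k)+o_k$ | $0$ |

An agent's *regular* signals are all the entries in her last two columns, as $h$ and $t$ vary. Her signal set consists of these and the two *extreme* signals $\pm F_i$. Every signal in this set can occur in every period. The table only singles out certain histories.

A regular signal has weight $\eta e^{-y/2}$ if it involves $y$, and weight $\eta$ otherwise. We choose $\eta>0$, independently of $y$, so that each agent's regular signals have total probability at most $1/2$ in each state. If $q_\theta\in[1/2,1]$ is the remaining probability in state $\theta$, the positive weights

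$$m^i(\pm F_i)=\frac{q_\pm e^{F_i/2}-q_\mp e^{-F_i/2}}{e^{F_i}-e^{-F_i}}$$

complete the two distributions.

### 3.4 A conversation that stalls

Let $S_t(h)$ be the event that all signals in rounds $1,\dots,t$ are those prescribed by $h$, and let $S_t=\bigcup_hS_t(h)$. For $t\ge2$ this union is disjoint.

Let $c_1$ be the sum of $F_i$ over all speakers, and let $c=c_1+\sum_ko_k$. The *script* for speaker $i$ of pair $a$, with partner $i'$, is

$$\pi^i_1=F_i,\qquad\pi^i_2=c_1-F_{i'}+\sum_{k\sim a}o_k,\qquad\pi^i_t=c\quad(t\ge3).$$

**Lemma 2.** *With exact reports, all speakers' reports agree with the script through period $t$ if and only if $S_t$ occurs.*

The script does not depend on $h$. Suppose that the state is $-1$ and that $S_t(h)$ occurs with $\sigma=-1$. After the first period, all but two experts receive strong correct evidence every time, and the pooled log odds fall linearly. Yet from the third period on, every speaker reports the same positive number $c$. The probability of this event decays at a rate of about $2y$, while an expert alone learns at a speed of about $y/2$. Their ratio is the constant four.

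The monitor plays a specific role. Partners must hear about each other one period late, as in Example 1, but they must then hear reliably. Her report tells each speaker whether her partner has left the script.

## 4 When reports are rounded

The construction uses exact equalities among probabilities. A small perturbation would accumulate over time and eventually separate the configurations, even if reports were rounded. A richer signal set overcomes this.

**Proposition 2.** *Fix $n\ge3$, $\epsilon>0$ and $\delta\in(0,1]$, and take the network of Proposition 1. There are finite signal sets, a number $\beta>0$, and a nonempty open set of signal distributions on these sets, throughout which conclusions 1–3 of Proposition 1 hold with $\delta$-rounded reports.*

Intuitively, we give every regular signal several versions, each slightly too likely or slightly too unlikely. For any distribution in the open set, a suitable sequence of versions keeps the accumulated error below the rounding precision forever. Requiring that sequence changes the exponent by an amount that does not grow with $y$.

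By Section 2.2, almost every distribution in this open set attains $r^{\rm pool}$ with exact reports. For these distributions, rounding alone reduces the speed by a factor of order $L$.

## 5 Extensions and discussion

### 5.1 How slow can learning be?

**Proposition 3.** *Consider any connected network, with exact or $\delta$-rounded reports. If $N\ge1$ agents have $\beta_i\ge\beta>0$, then*

$$r\ge\frac{2\beta}{\big(1+\sqrt{2/N}\big)^2}.$$

Take the infimum of $r/\beta$ over all connected networks and signal distributions in which at least $N$ agents have $\beta_i\ge\beta$. With exact reports, Propositions 1 and 3 show that its limit as $N\to\infty$ lies between two and four. For pooled signals, the corresponding ratio is at least $N$.

### 5.2 Concluding remarks

Li and Tan find that social quilts protect agents who know little about their network. Our results show that the same structure can be valuable to agents who know it perfectly and reason without error. In a quilt, exact posteriors always deliver the pooled speed. In a general network, they cannot guarantee more than the speed of four well-informed agents.

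We have not determined the exact worst-case constant. Nor do we know whether the speed can stay bounded along a growing sequence of networks in which all agents share one fixed signal distribution.

## Appendix: Proofs

**Proof of Lemma 1.** Draw $h$ uniformly. Given the view of $P$, the signs $(\sigma,\rho)$ are uniform, so the two sums are equal. Adding over the views of $P$ gives the last assertion. Given the view of $Q$, the sign $\rho$ is known and $\sigma$ is uniform, so the ratio is $e^{2\gamma\rho}$.

The view of pair $j$ is equivalent to $(w_j,A_j,B_j)$. Because of the pad, $w_j$ is independent of $(j^*,\sigma_1,\sigma_2,\rho,\xi)$. Also, $(A_j,B_j)$ is uniform given $j^*$. Condition on a view with $(A_j,B_j)=(A,B)$. With probability $(n-1)/n$ we have $(\sigma,\rho)=(A,B)$. Otherwise $\sigma=-A$ and $\rho$ is uniform. Since $\cosh\gamma=n-1$, the conditional expectation of $W_\theta$ is

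$$\frac{n-1}n\Big(e^{\theta(TA/2+\gamma B)}+e^{-\theta TA/2}\Big)=\frac{2(n-1)}n\,e^{\theta\gamma B/2}\cosh\frac{TA+\gamma B}2 .$$

The ratio between the two states is $e^{\gamma B}$. ∎

The proof of Lemma 2 needs two preparations. First, we compute the probability of $S_t(h)$. Each channel joins two pairs, so $\sum_az_a=2\sum_k\zeta_k(v_k)$. The prescribed signals of round 2 therefore total

$$\sum_a(yA_a+\kappa_a-z_a)+\sum_k\big(2\zeta_k(v_k)+o_k\big)=(n-2)y\sigma+2\gamma\rho+\sum_ko_k .$$

Those of each later round total $2(n-2)y\sigma$. The weight of an agent's prescribed signal in a given round does not depend on $h$. Hence, for $t\ge2$,

$$\Pr_\theta\big(S_t(h)\big)=C_t\exp\Big(\frac\theta2\big[c+(2t-3)(n-2)y\sigma+2\gamma\rho\big]\Big), \tag{2}$$

where $C_t$ depends on neither $h$ nor $\theta$.

Second, we show that a sum of signals identifies its terms when it takes the prescribed value. For speaker $i$ of pair $a$, let $\Sigma^i_t$ be the sum of the round-$t$ signals of $i$ and her helpers. Its prescribed values are

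$$\bar\Sigma^i_1=F_i,\qquad\bar\Sigma^i_2=\sum_{k\sim a}o_k,\qquad\bar\Sigma^i_t(v)=yA(v)-f_t(v)\quad(t\ge3).$$

**Lemma 3.** *We have $\Sigma^i_2=\bar\Sigma^i_2$ if and only if the signals in the sum are those prescribed in round 2 by some admissible view. For $t\ge3$ and admissible $v$, we have $\Sigma^i_t=\bar\Sigma^i_t(v)$ if and only if they are those prescribed in round $t$ by $v$. If either equality fails, it fails by at least $\gamma$.*

**Proof.** The "if" statements follow from the table. Each difference $\Sigma-\bar\Sigma$ is an integer combination of parameters with coefficients at most 12 in absolute value. The separation property gives the last statement, and lets us compare coefficients when equality holds.

Suppose equality holds. No signal is extreme, because each parameter $F$ belongs to only one agent. The part of the speaker's signal that involves codes is $\alpha z(v')$, and that of the aide's is $\alpha'z(v'')$, for admissible views $v',v''$. Here $\alpha\in\{1,-1\}$ and $\alpha'\in\{-3,-2,2\}$. These data determine the two signals. The six possible values of $\alpha+\alpha'$ are distinct.

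For round 2, the coefficients of the $o_k$ show that each courier has a signal $2\zeta_k(v_k)+o_k$. Let $v$ be the list of these values $v_k$. Adding the coefficients of all codes of one channel gives $\alpha+\alpha'=-2$, so $(\alpha,\alpha')=(1,-3)$. Thus $z(v')+2z(v)=3z(v'')$ coefficient by coefficient. This forces $v=v'=v''$, and in particular $v$ is admissible.

For $t\ge3$, the coefficients of the $o_k$ show that every courier's signal is zero. Adding the code coefficients of one channel gives $(\alpha,\alpha')=(1,-2)$ for even $t$, and $(-1,2)$ for odd $t$. In both cases $z(v)+z(v')=2z(v'')$, which forces $v=v'=v''$. ∎

**Proof of Lemma 2.** Let $E_t$ be the event that all speakers follow the script through period $t$. Let $E_0=S_0$ be the sure event. We prove three statements together by induction on $t\ge1$.

- **(a)** On $S_{t-1}$, every speaker has $\ell^i_t=\pi^i_t+\Sigma^i_t-\bar\Sigma^i_t$. For $t\ge3$, the last term is evaluated at the configuration realized in $S_{t-1}$.
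- **(b)** $E_t=S_t$.
- **(c)** If $E_{t-1}$ occurs and exactly one speaker leaves the script in period $t$, then the monitor's report in period $t+1$ differs from her report on $E_t$.

For $t=1$, speakers report their signals and the monitor next reports their sum, so all three hold. For $t\ge2$, statement (a) and Lemma 3 have the following consequence, which is immediate for $t=1$.

> $(*)$ Suppose $S_{t-1}$ occurs and at least one speaker of every pair follows the script in period $t$. Then some configuration prescribes all signals in rounds $1,\dots,t$, except the round-$t$ signals of the speakers who leave the script.

For $t=2$, this uses the fact that admissible views determine a configuration. Now let $t\ge2$, and assume (a)–(c) for earlier periods.

*Step 1: a speaker's information.* Fix a history of signals $\omega\in S_{t-1}(h)$ and a speaker $i$ of pair $a$, with partner $i'$. Let $v=v_a(h)$. Let $J$ be the set of histories satisfying both of the following conditions:

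- Some $h'$ with $v_a(h')=v$ prescribes all signals in rounds $1,\dots,t-1$, except possibly $x^{i'}_{t-1}$.
- The round-$t$ signals of $i$ and her helpers are as in $\omega$.

We claim that $J$ is exactly the set of histories that $i$ cannot distinguish from $\omega$ in period $t$.

Take $\omega'\in J$. Through period $t-1$, the signal $x^{i'}_{t-1}$ affects only the report of $i'$, which $i$ does not see. So we may replace it by its prescribed value. Then $\omega'\in S_{t-1}=E_{t-1}$, and the reports of the speakers and the monitor through period $t-1$ are as in $\omega$. The signals of $i$ and her helpers through round $t$ are also as in $\omega$, because their prescribed signals depend only on $v$. Helpers hear only speakers, so her helpers' reports through period $t-1$ agree as well. Thus $i$ cannot distinguish $\omega'$ from $\omega$.

Conversely, suppose she cannot distinguish $\omega'$ from $\omega$. In $\omega'$, every speaker other than $i'$ follows the script through period $t-1$. If $i'$ first left it in a period $\tau\le t-2$, then by (c) agent $i$ would see a different report from the monitor in period $\tau+1$. Hence $\omega'\in E_{t-2}=S_{t-2}$.

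Statement $(*)$ for period $t-1$ now supplies a configuration $h'$. If $t\ge3$, her own signal in period 2 shows that $v_a(h')=v$. If $t=2$, we may take $h'=h$.

Finally, a helper's report in period $t-1$ is her signal in that period plus a function of her earlier signals and of speakers' reports through period $t-2$. For the helpers of $i$, the arguments of this function agree in $\omega$ and $\omega'$. Equal reports therefore imply equal signals. So $\omega'\in J$.

*Step 2: statements (a) and (b).* By Step 1, $\ell^i_t=\log\big(\Pr_+(J)/\Pr_-(J)\big)$. For $t=2$ this is $c_1-F_{i'}+\Sigma^i_2$, as (a) requires.

For $t\ge3$, we obtain $\Pr_\theta(J)$ by summing $\Pr_\theta(S_{t-1}(h'))$ over configurations with view $v$, dividing by the probability of the partner's last prescribed signal, and multiplying by the probabilities of the new signals. By (2), Lemma 1 and (1),

$$\ell^i_t=c+b-(yA+f_{t-1})+\Sigma^i_t=c+\Sigma^i_t-(yA-f_t).$$

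This proves (a), and hence $S_t\subseteq E_t$. Statement $(*)$ gives the reverse inclusion.

*Step 3: statement (c).* In period $t+1$, the monitor's information consists of the speakers' reports through period $t$. On $E_t$ she reports $c$, by (b), (2) and Lemma 1.

Suppose instead that $E_{t-1}$ occurs and only speaker $i$, of pair $a$, departs, reporting $\pi^i_t+\Delta$. By (a) and $(*)$, the histories that produce these reports are exactly those in which some $h$ prescribes all signals through round $t$, except that $x^i_t$ equals its prescribed value plus $\Delta$. Two distinct signals of a speaker differ in a parameter other than $\gamma$, so $|\Delta|\ge50\gamma$.

Partition these histories by the view $v=v_a(h)$. Whether the altered signal belongs to her signal set, and its weight if so, depend only on $v$. By (2) and Lemma 1, each nonempty part has log likelihood ratio $c+b_a(v)+\Delta$. Since $|b_a|\le2\gamma$, these numbers all lie on the same side of $c$, at distance at least $48\gamma$. The likelihood ratio of a disjoint union is a weighted average of those of its parts. So the monitor does not report $c$. ∎

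**Proof of Proposition 1.** Below, $K$ denotes a sufficiently large constant that does not depend on $y$, the $F_i$, or $t$. We have

$$e^{-\psi_i(\lambda)}=\sum_xm^i(x)\,e^{(\lambda-1/2)x}.$$

An expert's regular signals have weight $\eta e^{-y/2}$, and their number does not depend on $y$. Her extreme signals have weight at most $e^{-F_i/2}$. Hence $\beta_i\ge y/2-K$. She has regular signals of both signs, so for every $\lambda$ some term of the sum is at least $\eta e^{-y/2}$. Hence $r_i^{\rm aut}\le y/2+K$.

Every other agent has a signal whose value and weight do not depend on $y$, so her speed alone is at most $K$. With $\beta=y/2-K$, conclusions 1 and 2 hold for large $y$.

Fix $h$, and consider the state $\theta=\sigma$. In each round $t\ge3$, the prescribed signals of the two speakers of pair $j^*$ each have probability at least a constant times $e^{-y}$. All other prescribed signals have probability bounded below independently of $y$. Therefore

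$$\Pr(S_t)\ge\tfrac12\Pr_\sigma\big(S_t(h)\big)\ge C\,e^{-(2y+K)t}, \tag{3}$$

with $C>0$ independent of $t$. By Lemma 2, a speaker has log odds $c$ on $S_t$ when $t\ge3$. So $\mathrm{err}^i_t\ge\Pr(S_t)/(1+e^c)$, and $r\le2y+K$. This is at most $(4+\epsilon)\beta$ for large $y$. ∎

**Proof of Proposition 2.**

*Step 1: the open set.* Let $X^i$ be the set of agent $i$'s regular signals in Section 3.3, regarded as formal combinations of parameters. For each agent except the monitor, and each array of signs $s=(s(x,\theta))_{x\in X^i,\,\theta=\pm1}$, insert a *label* $\nu_{i,s}$ into the parameter list before $y$. Choose all parameters other than $\gamma$ to be multiples of $\delta$.

The new regular signals are the pairs $(x,s)$. Such a signal has *nominal value* $x+\nu_{i,s}$ and *nominal probability* $m^i(x)e^{\theta(x+\nu_{i,s})/2}$. Reduce $\eta$, independently of $y$, so that the nominal probabilities total at most $1/4$ in each state. There are still two extreme signals.

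Let $\mu=\delta/(40L)$. Given actual distributions, let $\chi^i_s(x,\theta)$ be the logarithm of the ratio of the actual to the nominal probability of $(x,s)$ in state $\theta$. Let $\mathcal O$ be the set of full-support distributions for which

$$0<s(x,\theta)\,\chi^i_s(x,\theta)<\mu\qquad\text{for all }i,s,x,\theta,$$

and for which the extreme signals have log likelihood ratios at distance less than $\mu$ from $\pm F_i$.

This set is open. It is nonempty, since we can take $\chi=\mu s/2$ and complete the distributions as in Section 3.3. Fix a member of $\mathcal O$. Define the nominal probabilities of an extreme signal using its actual weight and the value $\pm F_i$.

*Step 2: keeping the error small.* Choose arrays $s^i_t$ recursively, with $s^i_2$ arbitrary. For $t\ge3$, let $s^i_t(x,\theta)$ have the sign opposite to

$$\sum_{3\le\tau<t,\ \tau\equiv t\ (\mathrm{mod}\ 2)}\chi^i_{s^i_\tau}(x,\theta),$$

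taking either sign if the sum is zero. By induction, all these sums lie in $(-\mu,\mu)$. The arrays do not depend on $h$. Where $h$ prescribed the regular signal $x$ in round $t$, it now prescribes $(x,s^i_t)$.

Each event whose likelihood ratio was computed in the proof of Lemma 2 is a disjoint union of events of one form. These fix, for each agent, an initial run of prescribed signals and at most one further signal.

From round 3 on, an agent's prescribed $x$ depends on the round only through its parity. Her contribution to the error in the log probability thus has at most five parts: round 1, round 2, later odd rounds, later even rounds, and the further signal. Each is less than $\mu$ in absolute value. Every such log likelihood ratio is therefore within $10L\mu=\delta/4$ of its nominal value.

*Step 3: the induction.* The nominal calculations are those of Lemma 2 with labels added. Add to each $\pi^i_t$ the prescribed labels of the signals fixed in the definition of $J$. Add to the monitor's report on $E_t$ all prescribed labels through round $t$. Add the prescribed round-$t$ labels of $i$ and her helpers to $\bar\Sigma^i_t$. The new scripted reports are multiples of $\delta$ and do not depend on $h$. Lemma 3 holds for nominal values, because comparing coefficients first forces the prescribed labels.

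Statement (a) now holds up to an error of $\delta/4$. The induction used the exactness of reports in three places, and each remains valid.

- A speaker's nominal departure from the script is either zero or at least $\gamma>1$ in absolute value. So her rounded report agrees with the script exactly when the nominal departure is zero.
- Two distinct signals of a helper have actual log likelihood ratios more than $\delta$ apart. Given the same past, they produce different rounded reports.
- In the proof of (c), partition by both the view and the departing speaker's signal. The nominal departures compatible with one rounded report have the same sign, and absolute value at least $50\gamma$. So the monitor's log odds differ from her scripted report by at least $48\gamma-\delta/4$, and her rounded report differs too.

Thus $E_t=S_t$ for every $t$.

*Step 4: the speeds.* The labels, their number, and $\mu$ do not depend on $y$. So the bounds on $\beta_i$ and $r_i^{\rm aut}$, and inequality (3), hold throughout $\mathcal O$ with a larger $K$. On $S_t$, a speaker's log odds are at most $c+Kt$ in absolute value. Hence $\mathrm{err}^i_t\ge\frac12e^{-c-Kt}\Pr(S_t)$, and $r\le2y+2K$. Taking $y$ large completes the proof. ∎

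**Proof of Proposition 3.** Let $R^i_t=e^{\ell^i_t}$. This is the likelihood ratio of agent $i$'s information in period $t$. Fix $\lambda\in(0,1)$, and for any event $U$ define

$$M^i_t(U)=\mathrm E_-\big[(R^i_t)^\lambda\mathbf 1_U\big],\qquad M_t=\max_i\mathrm E_-\big[(R^i_t)^\lambda\big].$$

By Jensen's inequality, $M_t$ is nonincreasing. Also $\mathrm{err}^i_t=\frac12\mathrm E_-[\min(1,R^i_t)]\le M_t$. So it suffices to bound $\underline r=\liminf_t-\frac1t\log M_t$, which is finite because signals are bounded.

Let $j$ be $i$ or a neighbor of $i$. In period $t+1$, agent $i$ knows $j$'s report from period $t$, which is within $\delta/2$ of $\ell^j_t$. Replacing $\ell^j_t$ by the report, changing measure, and replacing it back gives

$$\mathrm E_-\big[R^i_{t+1}(R^j_t)^{\lambda-1}\big]\le e^\delta\,\mathrm E_+\big[(R^j_t)^{\lambda-1}\big]\le e^\delta M_t .$$

Write $(R^i_{t+1})^\lambda=\big[R^i_{t+1}(R^j_t)^{\lambda-1}\big]^\lambda\big[(R^j_t)^\lambda\big]^{1-\lambda}$. Hölder's inequality yields

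$$M^i_{t+1}(U)\le(e^\delta M_t)^\lambda\,M^j_t(U)^{1-\lambda}.$$

Any two agents are joined by a walk of exactly $D$ steps, if we allow steps that stay in place. With $q=(1-\lambda)^D$, iteration gives

$$M^i_{t+D}(U)\le(e^\delta M_t)^{1-q}\,M^j_t(U)^q\qquad\text{for all }i,j,U. \tag{4}$$

Fix $u\in(0,2\beta)$. For each of the $N$ agents $j$, let $U_j=\{x^j_1+\dots+x^j_t\le-ut\}$. Agent $j$ knows in period $t$ whether $U_j$ has occurred, so

$$M^j_t(U_j)\le\Pr_+(U_j)^\lambda\le e^{-\lambda ut}.$$

Let $V$ be the event that no $U_j$ occurs. Since $\mathrm E_-[e^{x^j_1/2}]=e^{-\beta_j}$, Markov's inequality and independence give $\Pr_-(V)\le e^{-N(\beta-u/2)t}$. Since $\mathrm E_-[R^i_{t+D}]=1$, Hölder's inequality gives $M^i_{t+D}(V)\le\Pr_-(V)^{1-\lambda}$. Together with (4), these bounds imply

$$M_{t+D}\le e^{-(1-\lambda)N(\beta-u/2)t}+N(e^\delta M_t)^{1-q}e^{-q\lambda ut}.$$

Therefore $\underline r\ge\min\{(1-\lambda)N(\beta-u/2),\ (1-q)\underline r+q\lambda u\}$. Since $q>0$,

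$$\underline r\ge\min\{(1-\lambda)N(\beta-u/2),\ \lambda u\}.$$

Take $\lambda=1/(1+\sqrt{2/N})$ and $u=2\beta\lambda$. Both terms then equal $2\beta\lambda^2$. ∎
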